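# One Minimizer, Three Matrices: When Position-Aware Preconditioning Destabilizes Adam and Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Position-Aware Preconditioning (PA) damps the turning part of an optimizer's update to rotary query/key weights. It has a convergence guarantee when it wraps gradient descent, but it is used with AdamW and Muon. We show that arbitrarily weak damping can destroy the convergence of Adam and Muon. For any turn multipliers below one, we construct a strongly convex quadratic with bounded symmetric noise on which Adam converges almost surely from every initial point. From every initial point, PA-Adam converges to the minimizer with probability zero and retains a constant expected excess loss. The same holds for Muon with exact polar factors. Both separations use step sizes of order $t^{-\alpha}$, $1/2<\alpha<1$, and no weight decay.

We also determine how much damping is safe in the worst case. Let $P$ be PA's preconditioner, $D$ the base optimizer's mean response, and $H$ the Hessian, and write $\vartheta=(\mathrm{cond}-1)/(\mathrm{cond}+1)$. Under symmetry and regularity conditions on the noise, the minimizer is locally attracting whenever $\vartheta(P)^2+\vartheta(D)^2+\vartheta(H)^2<2$. This holds in every dimension, and the constant 2 is optimal. Finally, at published PA strengths, PA-Adam is repelled from the minimizer of a convex cross-entropy attention problem with one trainable query cell.

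## 1 Introduction

Rotary positional embeddings (RoPE) group query and key coordinates into pairs, each with its own frequency (Su et al., 2021). The weights feeding a pair form two-dimensional *cells*, and an update can lengthen a cell or turn it. PA (Anonymous, 2026) takes the update proposed by a base optimizer and multiplies its turn by a frequency-dependent number $p_i\le 1$. Its authors report 13–27% fewer pretraining updates with AdamW and Muon.

Their convergence theory covers gradient and stochastic gradient proposals. For AdamW and Muon it assumes that the corrected direction remains aligned with the gradient, and they note that this can fail. A failure of alignment need not be a failure of convergence, since a method can move uphill for a while and still reach the minimizer. It therefore remains to decide whether a better analysis could remove the assumption, at least for weak damping.

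The answer depends on how many positive definite matrices are multiplied together. Near a noisy minimizer, PA with a gradient proposal is governed by $PH$. Adam and Muon are governed by $DH$. A product of two such matrices has positive eigenvalues. The combined method is governed by $PDH$, whose entire spectrum can lie in the left half-plane.

**Contribution.** We develop this observation in three steps.

First, we connect the spectrum of $PDH$ to the stochastic algorithms, including momentum, bias correction, PA's finite rotation, and small weight decay (Theorem 3.1). Under our noise assumptions, a spectrum in the open left half-plane keeps the iterates a constant distance from the minimizer with constant probability. This distance does not shrink with the step size.

Second, we prove the sharp stability condition $\vartheta(P)^2+\vartheta(D)^2+\vartheta(H)^2<2$. Beyond it, with decaying steps and no weight decay, there are quadratics that the base optimizer solves from every initial point and its PA version solves from none (Theorem 4.2). If $D$ and $H$ may have condition number $K$, a common multiplier is safe only when $1/p\le 1+O(K^{-1/2})$.

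Third, we realize the failure of PA-Adam in a RoPE attention head with one trainable query cell and ordinary label noise (Proposition 5.1). With zero denominator offset, the transition is at $p=1/11$ for all admissible momentum parameters. The published highest-frequency multipliers are $1/16$, $1/36$ and $1/71$.

### 1.1 Related Work

**Non-convergence of Adam and Muon.** Reddi et al. (2018) and Heilman & Mohanty (2026) give counterexamples that depend on Adam's momentum parameters. Zhang et al. (2022) obtain positive results when those parameters are chosen after the problem. Asymmetric noise can move the zero of the mean update away from the minimizer, for Adam (Dereich et al., 2025) and for Muon (Do et al., 2026). Parshakova et al. (2026) use nonsmoothness to defeat Muon, and Zhang & Lin (2026) prove a dimension-dependent lower bound for row-normalized Muon. In our examples the objective is smooth, the mean update vanishes at the minimizer, and the base optimizer is stable there. The wrapper alone causes the failure.

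**Products of positive definite matrices.** Ballantine (1968) studies which matrices are such products; see also Abdelgalil & Georgiou (2025). Strang (1962) determines when $AB+BA$ must be positive definite. In our notation his condition is $\vartheta(A)^2+\vartheta(B)^2<1$, and it governs alignment. Our three-factor condition governs stability. Its proof combines the classical operator-angle bound (Gustafson, 1968) with a Gram determinant.

**Stochastic approximation.** We handle optimizer memory with the standard Poisson-equation corrector (Benveniste et al., 1990). Massé & Ollivier (2020) prove local convergence of adaptive methods, and Chen et al. (2026) study Muon's mean response to noise. That noise prevents convergence to unstable points is also classical (Pemantle, 1990). We prove a quantitative version for these algorithms that also covers constant step sizes.

## 2 PA Near a Noisy Minimizer

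We first specify the algorithms and then identify the matrix $D$.

**From a proposal to a PA step.** The parameter $w$ consists of two-dimensional cells. For a nonzero cell $w_c$ of pair $i$, let $r=\|w_c\|$ and $e_r=w_c/r$, and let $e_\phi$ be $e_r$ rotated by $90^\circ$. Write a proposed increment as $\Delta_c=r(se_r+\phi e_\phi)$. With $R(\cdot)$ denoting planar rotation, PA and its linearization act on this cell by

$$
[\mathcal T_w(\Delta)]_c=(1+s)R(p_i\phi)w_c,\qquad [P_w]_c=e_re_r^\top+p_ie_\phi e_\phi^\top,\qquad 0<p_i\le1. \tag{1}
$$

The standard profile is $p_i=(1+\kappa\theta_i^2)^{-1}$, with highest frequency $\theta_1=1$. At a zero cell we add $\Delta_c$. Given a base direction $d_{t+1}$, the iteration is

$$
w_{t+1}=\mathcal T_{w_t}(-\eta_td_{t+1})-\eta_t\omega w_t,\qquad \eta_t=\eta(t+1)^{-\alpha}, \tag{2}
$$

where $0<\eta\le1$, $0\le\alpha<1$, and $\omega\ge0$ is the weight decay. The *base optimizer* uses $w+\Delta$ in place of $\mathcal T_w(\Delta)$, so that $P_w=I$. Unmarked norms are Euclidean or Frobenius.

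**Base directions.** Let $g_{t+1}$ be a stochastic gradient at $w_t$, and let $m_{t+1}=\beta_1m_t+(1-\beta_1)g_{t+1}$ with $m_0=0$ and $0\le\beta_1<1$.

- Adam (Kingma & Ba, 2015) also keeps $v_{t+1}=\beta_2v_t+(1-\beta_2)g_{t+1}^2$, with $v_0=0$ and $\beta_1^2<\beta_2<1$. It uses $d_{t+1}=\hat m_{t+1}/(\sqrt{\hat v_{t+1}}+\epsilon)$ coordinatewise. Hats denote bias correction, $\epsilon\ge0$, and $0/0=0$.
- Muon (Jordan et al., 2024) views $w$ as an $n_1\times n_2$ matrix, $n_1\ge n_2\ge2$, whose columns are grouped into pairs. It uses the exact polar factor $d_{t+1}=\operatorname{polar}(\beta'm_t+(1-\beta')g_{t+1})$. Ordinary momentum has $\beta'=\beta_1$, and Nesterov momentum has $\beta'=\beta_1^2$.

**Assumption 2.1 (Symmetric noise).** The objective $f$ has a minimizer $w^\star$ with nonzero cells and Hessian $H\succ0$. With $x=w-w^\star$,

$$
g_{t+1}=\ell(x_t,k_{t+1})+\nu_{t+1},\qquad \mathbb E\,\ell(x,k)=\nabla f(w),\qquad \ell(0,k)=0.
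$$

The samples $(k_t,\nu_t)$ are i.i.d. The maps $\ell(\cdot,k)$ are $C^2$ with uniformly bounded first and second derivatives. The noise $\nu$ is bounded and is symmetric given $k$. In addition:

- For Adam, each $|\nu_j|$ is bounded away from zero and independent of $k$.
- For Muon, $\ell(x,k)=\nabla f(w)$, and $\nu$ has a smooth density that is positive at zero.

Let $\bar d(x)$ be the stationary mean of the base direction when the parameter is held at $w^\star+x$.

**Lemma 2.2 (Mean response).** *Under Assumption 2.1, $\bar d$ is $C^2$ near zero and $\bar d(x)=DHx+O(\|x\|^2)$ for a symmetric positive definite $D$. For Adam, $D$ is diagonal. If moreover $|\nu_j|=\sigma_j$ is constant, then*

$$
D_{jj}=\frac{(1-\gamma)\sigma_j+\epsilon}{(\sigma_j+\epsilon)^2},\qquad \gamma=\frac{(1-\beta_1)(1-\beta_2)}{1-\beta_1\beta_2}<1. \tag{3}
$$

The proof is in Appendix A.3. When $\epsilon=0$, the condition number of the matrix in Eq. (3) is the ratio of the largest to the smallest noise level.

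## 3 How the Spectrum Controls the Iterates

Write $P=P_{w^\star}$ and $M=PDH$. For small $\omega$, the implicit function theorem gives a rest point $\bar w=w^\star+O(\omega)$ solving $\bar d(\bar w-w^\star)+\omega\bar w=0$. Since $P_ww=w$, PA and the base optimizer share this rest point. Its stability can differ between them.

**Theorem 3.1 (Attraction and repulsion).** *Under Assumption 2.1, there is $\omega_0>0$ such that the following hold whenever $0\le\omega\le\omega_0$ and $\omega\|w_0\|\le1$.*

*(a) If every eigenvalue of $M$ has positive real part and $1/2<\alpha<1$, then*

$$
\Pr(w_t\to\bar w)\ge1-C_\alpha\big(\|w_0-\bar w\|^2+\eta\big). \tag{4}
$$

*(b) If every eigenvalue of $M$ has negative real part, then*

$$
\limsup_{t\to\infty}\ \mathbb E\,\frac1{\|w_t-\bar w\|^2+\eta_t}\le C. \tag{5}
$$

*Hence $\Pr(w_t\to\bar w)=0$ if $\alpha>0$. Moreover, there is $\delta>0$ such that, if $\alpha>0$ or $\eta\le\delta$,*

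$$
\liminf_{t\to\infty}\Pr\big(\|w_t-w^\star\|\ge\delta\big)\ge\tfrac12. \tag{6}
$$

*The constants do not depend on $\eta,\omega,w_0$, and only $C_\alpha$ depends on $\alpha$.*

See Appendix B for the proof. We call the minimizer *attracting* in case (a) and *repelling* in case (b). The base optimizer is always in case (a), because $DH$ is similar to a positive definite matrix.

Equation (6) differs from the usual stochastic error floor, which disappears as the learning rate decreases. It also does not rely on small cells. The repulsion takes place near $w^\star$, where all cell norms are bounded below.

## 4 How Much Damping Is Safe

Sec. 3 leaves a question about three matrices. For $A\succ0$, define

$$
\vartheta(A)=\frac{\lambda_{\max}(A)-\lambda_{\min}(A)}{\lambda_{\max}(A)+\lambda_{\min}(A)}.
$$

With $\vartheta_i=(1-p_i)/(1+p_i)$, we have $\vartheta(P)=\max_i\vartheta_i$.

### 4.1 A Sharp Condition for Three Factors

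**Proposition 4.1 (Three-factor law).** *Let $A_1,A_2,A_3$ be symmetric positive definite matrices of any common size. If $\sum_j\vartheta(A_j)^2<2$, every eigenvalue of $A_1A_2A_3$ has positive real part.*

*Conversely, let $\tau_1,\tau_2,\tau_3\in[0,1)$ satisfy $\sum_j\tau_j^2>2$. For any $2\times2$ matrix $A_2\succ0$ with $\vartheta(A_2)=\tau_2$, there are $A_1,A_3\succ0$ with $\vartheta(A_j)=\tau_j$ such that both eigenvalues of $A_1A_2A_3$ have negative real part.*

The proof is in Appendix C.1. The next theorem shows that both optimizers attain this boundary.

**Theorem 4.2 (Sharp stability and global separation).**

*(a) Under Assumption 2.1, the minimizer is attracting for PA-Adam and PA-Muon whenever*

$$
\vartheta(P)^2+\vartheta(D)^2+\vartheta(H)^2<2. \tag{7}
$$

*(b) Fix either optimizer and its hyperparameters, with $\epsilon>0$ for Adam. Fix the parameter shape and multipliers. Let $\vartheta_D,\vartheta_H\in[0,1)$ satisfy $\vartheta_i^2+\vartheta_D^2+\vartheta_H^2>2$ for every pair $i$. There is a strongly convex quadratic with additive noise that satisfies Assumption 2.1, has $\vartheta(D)=\vartheta_D$ and $\vartheta(H)=\vartheta_H$, and has a minimizer that is repelling for PA. For $\omega=0$, every $\alpha\in(1/2,1)$, every $\eta\in(0,1]$ and every initial point:*

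- *the base optimizer converges to $w^\star$ almost surely;*
- *its PA version satisfies $\Pr(w_t\to w^\star)=0$ and $\liminf_t\mathbb E[f(w_t)-f(w^\star)]\ge c$, where $c>0$ does not depend on $\alpha,\eta,w_0$.*

*Such $\vartheta_D,\vartheta_H$ exist whenever all $p_i<1$.*

Appendices C.2 and C.3 give the proof. Part (b) applies to the standard profile for every $\kappa>0$. No positive strength therefore lets PA inherit the convergence of Adam or Muon, even on strongly convex quadratics. A plain gradient proposal has $D=I$ and always satisfies Eq. (7), in agreement with the existing guarantee.

### 4.2 The Largest Safe Correction

Consider all instances in which $D$ and $H$ have condition number at most $K$, and use a common multiplier $p$. Equation (7) holds throughout this class when $(1-p)/(1+p)<\sqrt{8K}/(K+1)$. Thus every $p$ is safe if $K\le3+2\sqrt2$. For larger $K$, the boundary is

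$$
\frac1{p^\star(K)}=\frac{K+1+\sqrt{8K}}{K+1-\sqrt{8K}}=1+4\sqrt{2/K}+O(1/K). \tag{8}
$$

All minimizers in the class are attracting if $p>p^\star(K)$, and some are repelling if $p<p^\star(K)$. At $K=7$ we have $1/p^\star<30$, so the published multiplier $1/36$ is already unsafe.

Proposition A.5 of Anonymous (2026) enlarges a sufficient step size by a factor of at most $1/\min_ip_i$. Equation (8) limits how much of that gain is available from multipliers that are safe for the class. At $K=100$, the factor is below $1.8$.

## 5 A Repelling Minimizer in RoPE Attention

The quadratics above choose curvature and noise separately. In a well-specified likelihood model, the noise covariance at the minimizer equals the Hessian. The failure also occurs under this constraint.

**An attention model.** Take two-token sequences with one-hot inputs and one causal head of dimension $d_h\ge4$. The first token has one of two types, labelled by

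$$
k=(9,1)^\top\ \text{with probability }0.95,\qquad k=(9,-1)^\top\ \text{with probability }0.05.
$$

Its key is $\sqrt{d_h}R(\theta_i)k$ in pair $i$ and $\sqrt{d_h}R(\theta_{i'})k$ in another pair $i'$, and is zero elsewhere. The second token is fixed and has key zero. Its query is the trainable cell $w$ in pair $i$ and $-w^\star$ in pair $i'$, where $w^\star=(1,-2)^\top$. All weights other than $w$ are frozen.

At relative displacement $-1$, the scaled score is $\langle w-w^\star,k\rangle$. The attention weight on the first token is therefore $\operatorname{sig}(\langle x,k\rangle)$, where $\operatorname{sig}$ is the logistic function. Train this weight by cross-entropy against an independent fair label $Y\in\{0,1\}$. The objective is

$$
f(w)=\mathbb E\log\big(2\cosh(\langle x,k\rangle/2)\big).
$$

It is smooth, strictly convex and coercive, and the model is exact at its minimizer $w^\star$.

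**Proposition 5.1 (Exact transition in an attention head).** *Let $\epsilon=0$ and $\beta_1^2<\beta_2<1$. The minimizer is attracting for Adam. For PA-Adam it is attracting if $p_i>1/11$ and repelling if $p_i<1/11$. It is also repelling for $(\beta_1,\beta_2,\epsilon)=(0.9,0.95,10^{-8})$ and every $p_i\le1/16$.*

*Proof.* The sample gradient is $(\operatorname{sig}(\langle x,k\rangle)-\frac12)k+(\frac12-Y)k$. Assumption 2.1 holds with $(\sigma_1,\sigma_2)=(9/2,1/2)$ and $H=\frac14\mathbb E\,kk^\top$. For $\epsilon=0$, Eq. (3) gives

$$
DH=\frac{1-\gamma}2A,\qquad A=\begin{pmatrix}9&0.9\\8.1&1\end{pmatrix}.
$$

At $w^\star$ we have $e_r=(1,-2)^\top/\sqrt5$ and $e_\phi=(2,1)^\top/\sqrt5$. Then $e_r^\top Ae_r=-1$ and $e_\phi^\top Ae_\phi=11$, so

$$
\operatorname{tr}M=\frac{1-\gamma}2(11p_i-1).
$$

Since $\det M>0$, the real parts of both eigenvalues have the sign of the trace. For the stated $\epsilon>0$, each $D_{jj}$ changes by a relative amount below $10^{-7}$. The trace stays negative because $11p_i-1\le-5/16$. ∎

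In this example Adam's mean response is expanding along the radius and contracting along the turn. Damping the turn removes the contraction that makes Adam stable.

Any fixed weight decay can be accommodated by rescaling. Multiply $w^\star$ by $\lambda$ and the keys by $1/\lambda$. For $\epsilon=0$, the iterates $w_t/\lambda$ follow the original problem with learning rate $\eta/\lambda$ and decay $\lambda\omega$. Theorem 3.1 applies once $\lambda\omega\le\omega_0$, $\eta\le\lambda$ and $\omega\|w_0\|\le1$.

## 6 Conclusion

PA's convergence guarantee cannot be extended unconditionally to Adam or Muon, and Eq. (7) gives the sharp worst-case limit on local stability under our noise assumptions. These results do not contradict the reported pretraining gains, and they do not show how often repelling configurations arise in language models. We have not treated approximate polar factors.

The algebra suggests a modification. Applying $P$ both before and after a positive definite response gives $(PDP)H$, which always has positive spectrum. We leave the analysis of that algorithm open.

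## A Optimizer Memory and the Mean Response

In Appendices A and B, constants depend only on the problem, the multipliers, and $\beta_1,\beta_2,\beta',\epsilon$. Fix $\beta\in(0,1)$ at least as large as every momentum coefficient. We take $\omega_0\le1$ and write $\mathbb E_t$ for conditioning on the first $t$ samples.

### A.1 Bounds on a single step

Identify a cell with a complex number and put $\psi=p_i\phi$. Its increment is $w_c[se^{\mathrm i\psi}+e^{\mathrm i\psi}-1]$. This has modulus at most $r(|s|+|\psi|)$. It differs from $w_c(s+\mathrm i\psi)$ by at most $r(|s\psi|+\psi^2/2)\le r(s^2+\phi^2)$. Summing over cells gives

$$
\|\mathcal T_w(\Delta)-w\|\le\sqrt2\|\Delta\|,\qquad
\|\mathcal T_w(\Delta)-w-P_w\Delta\|\le\frac{\|\Delta\|^2}{\min_c\|w_c\|}. \tag{A.1}
$$

We use the second bound only near $w^\star$. The results therefore also allow the published numerical radius floor, provided it is inactive there.

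Both base directions are uniformly bounded. This is immediate for Muon. For Adam, Cauchy–Schwarz gives, coordinatewise,

$$
m_t^2\le\frac{(1-\beta_1)^2}{(1-\beta_2)(1-\beta_1^2/\beta_2)}\,v_t,
$$

and bias correction costs a bounded factor. Hence $\|w_{t+1}\|\le(1-\eta_t\omega)\|w_t\|+C\eta_t$, which implies $\omega\|w_t\|\le C$. Since $\eta_{t-s}\le(s+1)\eta_t$ for $0\le s\le t$,

$$
\|x_{t+1}-x_t\|\le C\eta_t,\qquad \|x_{t-s}-x_t\|\le C(s+1)^2\eta_t. \tag{A.2}
$$

Let the state $z$ be $(m,v)$ for Adam and $m$ for Muon. Its memory weights are geometric. By Eq. (A.2), $z_t$ therefore lies in a fixed box $\mathcal Z=\{|m_j|\le R_0,\ 0\le v_j\le R_0^2\}$ whenever $\|x_t\|\le1$. For large $R_0$, state updates at any $\|x\|\le1$ preserve this box.

### A.2 Removing the memory

From $(x,z)$, one fresh sample produces a state $z^+$ and a direction $d^+$, here taken without bias correction. Put $h(x,z)=\mathbb E\,d^+$.

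**Lemma A.1 (Corrector).** *There is a closed ball $\mathcal N$ about zero on which $\bar d$ is $C^2$, and a bounded Lipschitz function $\Gamma$ on $\mathcal N\times\mathcal Z$, such that $N=d^++\Gamma(x,z^+)-\Gamma(x,z)$ satisfies*

$$
\mathbb E N=\bar d(x),\qquad \mathbb E\|N\|^2\ge c>0.
$$

*Proof.* **Construction.** Choose $\mathcal N$ of radius at most one, with all cells of $w^\star+\mathcal N$ bounded away from zero. If $\mathcal N$ is small enough, $h$ is $C^2$ with bounded derivatives on $\mathcal N\times\mathcal Z$. For Adam this holds because $v_j^+\ge(1-\beta_2)g_j^2\ge c$. For Muon, $h$ is obtained by convolving a bounded function with a smooth compactly supported density.

Hold $x$ fixed. After $j$ samples, the state is $B^jz+S_j(x)$, where $B$ is diagonal with entries in $[0,\beta]$ and $S_j$ is a geometrically weighted sum of sample terms. Let $Z(x)$ be the corresponding sum over an independent infinite past. Then $Z(x)$ and $B^jZ(x)+S_j(x)$ both have the stationary law. The first two derivatives of $S_j$ and $Z$ are uniformly bounded, so $\bar d(x)=\mathbb E\,h(x,Z(x))$ is $C^2$. Define

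$$
\Gamma(x,z)=\sum_{j\ge0}\mathbb E\Big[h\big(x,B^jz+S_j(x)\big)-h\big(x,B^jZ(x)+S_j(x)\big)\Big].
$$

Since $h$ and $\nabla h$ are Lipschitz, the $j$th term and its first derivatives are $O(\beta^j)$. Thus $\Gamma$ is bounded and Lipschitz. Separating the term $j=0$ gives

$$
\Gamma(x,z)=h(x,z)-\bar d(x)+\mathbb E\,\Gamma(x,z^+),
$$

which is the identity $\mathbb EN=\bar d(x)$.

**Nondegeneracy.** By dominated convergence, $\mathbb E\|N\|^2$ is continuous in $(x,z)$. For Muon this uses continuity of the polar factor at full-rank matrices. The box $\mathcal Z$ is compact and $\mathcal N$ may be shrunk. It therefore suffices to show that $N$ is not almost surely zero at $x=0$, for each $z$.

For Adam, $N_j$ is then a function of $\nu_j$. Changing $\nu_j=-a$ to $\nu_j=a>0$ leaves every second moment unchanged. It strictly raises $d_j^+$ and weakly raises every later direction in that coordinate. Thus $N_j(a)>N_j(-a)$, and symmetry of $\nu_j$ proves the claim.

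For Muon, the polar factor is a subgradient of the nuclear norm and hence a monotone map. It follows that $\Gamma(0,\cdot)$ is monotone. Take independent noises $\nu,\nu'$, let $A,A'$ be the matrices to be orthogonalized, and let $U,U'$ be their polar factors. Then

$$
(1-\beta')\langle N-N',\nu-\nu'\rangle\ge\langle U-U',A-A'\rangle.
$$

Almost surely $A$ has full rank, so $U$ uniquely maximizes $\langle\cdot,A\rangle$ over the spectral unit ball. The right side is therefore positive unless $U=U'$. That event has probability zero, because it places $A'$ in the proper subspace $\{US:S=S^\top\}$. ∎

### A.3 Proof of Lemma 2.2

Smoothness was proved above, and symmetry gives $\bar d(0)=0$.

**Adam.** Fix coordinate $j$ and index its past gradients by their lag $s\ge0$. The stationary moments are $m=\sum_sa_sg_s$ and $v=\sum_sb_sg_s^2$, where $a_s=(1-\beta_1)\beta_1^s$ and $b_s=(1-\beta_2)\beta_2^s$. At $x=0$,

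$$
\frac{\partial}{\partial g_s}\frac m{\sqrt v+\epsilon}
=\frac{a_s}{\sqrt v+\epsilon}-\frac{m\,b_s\nu_s}{\sqrt v(\sqrt v+\epsilon)^2}.
$$

Condition on all $k_s$ and $|\nu_s|$. The signs are then independent and fair, so averaging replaces $m\nu_s$ by $a_s\nu_s^2$. The result depends only on the magnitudes, which are independent of the $k_s$. Since $\mathbb E\nabla\ell(0,k)=H$, the chain rule gives $\nabla\bar d(0)=DH$ with

$$
D_{jj}=\mathbb E\sum_s\frac{a_s}{\sqrt v+\epsilon}\left(1-\frac{b_s\nu_s^2}{\sqrt v(\sqrt v+\epsilon)}\right).
$$

This is positive because $b_s\nu_s^2<v$. For constant magnitudes, $v=\sigma_j^2$ and $\sum_sa_sb_s=\gamma$, which gives Eq. (3).

**Muon.** The stationary argument of the polar factor is $\nabla f(w)+\Xi$. Here $\Xi$ is a convex combination of independent copies of $\nu$, with leading weight $1-\beta'>0$. Its density is smooth, even, compactly supported, and positive near zero. Set $\Phi(G)=\mathbb E\|G+\Xi\|_*$. Then $\bar d(x)=\nabla\Phi(\nabla f(w))$, so $D=\nabla^2\Phi(0)$ is symmetric.

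For $E\ne0$, the distributional derivative $\partial_E^2\|\cdot\|_*$ is a nonnegative measure. It charges every ball about zero. Otherwise the norm would be affine along segments parallel to $E$ in that ball, including the segment through zero. The number $\langle E,DE\rangle$ is the integral of the density of $\Xi$ against this measure, so it is positive. ∎

## B Proof of Theorem 3.1

### B.1 One recursion for both cases

Let $\bar x=\bar w-w^\star=O(\omega)$. Taylor expansion at the rest point gives

$$
P_w\big(\bar d(x)+\omega w\big)=M(x-\bar x)+O\big(\omega\|x-\bar x\|+\|x-\bar x\|^2\big).
$$

Define the corrected iterate and a deterministic error by

$$
y_t=x_t-\bar x-\eta_t\mathbf 1\{x_t\in\mathcal N\}P_{w_t}\Gamma(x_t,z_t),\qquad
e_t=\beta^t+1-\eta_{t+1}/\eta_t.
$$

Since $\alpha<1$, we have $e_t=o(\eta_t)$. At all times,

$$
\|y_t-(x_t-\bar x)\|\le C\eta_t,\qquad \|y_{t+1}-y_t\|\le C\eta_t. \tag{B.1}
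$$

Choose $\rho$ and $\omega_0$ small. If $\|y_t\|\le\rho$ and $\eta_t\le\rho$, then $x_t,x_{t+1}\in\mathcal N$. There $P_w$ and $\Gamma$ are Lipschitz, and bias correction changes the direction by $O(\beta^t)$. Equation (A.1) and $P_ww=w$ give

$$
y_{t+1}-y_t=-\eta_tP_{w_t}(N_{t+1}+\omega w_t)+O\big(\eta_t(\eta_t+e_t)\big),
$$

where $N_{t+1}$ is the variable of Lemma A.1 at $(x_t,z_t)$. Consequently,

$$
\mathbb E_t[y_{t+1}-y_t]=-\eta_tMy_t+\eta_tO\big((\omega+\rho)\|y_t\|+\eta_t+e_t\big). \tag{B.2}
$$

If also $e_t\le\rho$, the lower bound in Lemma A.1 gives

$$
\mathbb E_t\|y_{t+1}-y_t\|^2\ge c\eta_t^2. \tag{B.3}
$$

### B.2 Attraction

Lyapunov's theorem gives $Q\succ0$ with $M^\top Q+QM=I$. Let $V_t=y_t^\top Qy_t$. We may assume $\eta\le\rho$, since otherwise Eq. (4) is trivial for large $C_\alpha$. For small $\rho,\omega_0$, Eqs. (B.1) and (B.2) imply

$$
\mathbb E_tV_{t+1}\le(1-c\eta_t)V_t+C\eta_t(\eta_t+e_t)\qquad\text{when }\|y_t\|\le\rho.
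$$

Also $\sum_t\eta_t(\eta_t+e_t)\le C_\alpha\eta$, because $\alpha>1/2$. Let $\tau$ be the first time that $\|y_t\|>\rho$. Stopped at $\tau$, the process

$$
V_t+c\sum_{s<t}\eta_sV_s+C\sum_{s\ge t}\eta_s(\eta_s+e_s)
$$

is a nonnegative supermartingale. The maximal inequality gives $\Pr(\tau<\infty)\le C_\alpha(\|w_0-\bar w\|^2+\eta)$. Almost surely on $\{\tau=\infty\}$, the sequence $V_t$ converges and $\sum_t\eta_tV_t<\infty$. Since $\sum_t\eta_t=\infty$, the limit is zero. Equation (B.1) then gives $w_t\to\bar w$. ∎

### B.3 Repulsion

Now choose $Q\succ0$ with $M^\top Q+QM=-I$, and again put $V_t=y_t^\top Qy_t$. Let $\eta_*>0$ be a sufficiently small constant. If $\alpha=0$ and $\eta>\eta_*$, Eq. (5) holds with $C=1/\eta_*$. In every other case we may take $t$ so large that $e_t\le\eta_t\le\eta_*$.

For $\|y_t\|\le\rho$, Eqs. (B.2) and (B.3) yield

$$
\mathbb E_t[V_{t+1}-V_t]\ge\big(1-C(\omega+\rho)\big)\eta_t\|y_t\|^2+(c-C\rho)\eta_t^2\ge2c_1\eta_t(V_t+\eta_t)
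$$

for some $c_1>0$, once $\rho,\omega_0$ are small. The term of order $\eta_t^2$ comes from the noise and remains positive at $y_t=0$.

Set $L_t=V_t+\Lambda\eta_t$, with $\Lambda\ge1$ to be chosen, and let $J_t=L_{t+1}-L_t$. For large $t$ we have $\Lambda(\eta_t-\eta_{t+1})\le c_1\eta_t^2$. At such times,

$$
|J_t|\le C_1\eta_t\sqrt{V_t+\eta_t}\quad\text{always},\qquad
\mathbb E_tJ_t\ge c_1\eta_t(V_t+\eta_t)\quad\text{if }\|y_t\|\le\rho. \tag{B.4}
$$

The first bound follows from Eq. (B.1), and $C_1$ does not depend on $\Lambda$. In particular, $|J_t|/L_t\le C_1\sqrt{\eta_t}\le1/2$ for small $\eta_*$. Therefore

$$
\frac1{L_{t+1}}\le\frac1{L_t}-\frac1{L_t^2}\left(J_t-\frac{2J_t^2}{L_t}\right),\qquad
\frac{2J_t^2}{L_t}\le\frac{2C_1^2}{\Lambda}\eta_t(V_t+\eta_t).
$$

Take $\Lambda=\max\{1,4C_1^2/c_1\}$. Using $V_t+\eta_t\ge L_t/\Lambda$, we obtain

$$
\mathbb E_tL_{t+1}^{-1}\le\left(1-\frac{c_1\eta_t}{2\Lambda}\right)L_t^{-1}\qquad\text{if }\|y_t\|\le\rho.
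$$

If $\|y_t\|>\rho$, then $L_t$ is bounded below by a constant, and Eq. (B.4) gives $|L_{t+1}^{-1}-L_t^{-1}|\le2C_1\eta_tL_t^{-3/2}\le C\eta_t$. Combining the two cases, for all large $t$,

$$
\mathbb EL_{t+1}^{-1}\le(1-c\eta_t)\,\mathbb EL_t^{-1}+C\eta_t.
$$

These expectations are finite because $L_t\ge\eta_t$. Since $\sum_t\eta_t=\infty$, their limit superior is at most $C/c$. Finally, $L_t\le C(\|w_t-\bar w\|^2+\eta_t)$, which proves Eq. (5).

If $\alpha>0$, the variable inside Eq. (5) tends to infinity on $\{w_t\to\bar w\}$. Fatou's lemma shows that this event is null. If $\alpha>0$ or $\eta\le\delta$, Markov's inequality gives

$$
\limsup_t\Pr(\|w_t-\bar w\|\le2\delta)\le C(4\delta^2+\delta).
$$

Choose $\delta$ so that the right side is at most $1/2$. Then reduce $\omega_0$ until $\|\bar w-w^\star\|\le\delta$. This proves Eq. (6). ∎

## C Sharpness and Global Separation

### C.1 Proof of Proposition 4.1

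Let $A\succ0$ have extreme eigenvalues $a\le b$, and let $u$ be a complex unit vector. From $(A-aI)(bI-A)\succeq0$ we get $(a+b)u^*Au\ge\|Au\|^2+ab\ge2\sqrt{ab}\,\|Au\|$. That is,

$$
u^*Au\ge\sqrt{1-\vartheta(A)^2}\,\|Au\|. \tag{C.1}
$$

Suppose $A_1A_2A_3u_0=|\lambda|e^{\mathrm i\varphi}u_0$ with $\|u_0\|=1$. Let $u_1$ be the normalization of $A_3u_0$, and $u_2$ that of $A_2u_1$. The normalization of $A_1u_2$ is then $e^{\mathrm i\varphi}u_0$. By Eq. (C.1),

$$
u_0^*u_1=c_3,\qquad u_1^*u_2=c_2,\qquad u_2^*u_0=c_1e^{-\mathrm i\varphi},
$$

for real numbers $c_j\ge\sqrt{1-\vartheta(A_j)^2}$. The Gram determinant of $u_0,u_1,u_2$ is nonnegative, so

$$
2c_1c_2c_3\cos\varphi\ge c_1^2+c_2^2+c_3^2-1\ge2-\sum_j\vartheta(A_j)^2.
$$

This proves the first claim.

For the converse, every positive definite $2\times2$ matrix with $\vartheta=\tau_j$ is a positive multiple of

$$
A_j=I+\tau_jF(\psi_j),\qquad F(\psi)=\begin{pmatrix}\cos\psi&\sin\psi\\\sin\psi&-\cos\psi\end{pmatrix}.
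$$

A product of an odd number of planar reflections has trace zero, while $\operatorname{tr}[F(\psi)F(\psi')]=2\cos(\psi-\psi')$. Hence

$$
\operatorname{tr}(A_1A_2A_3)=2-\sum_j\tau_j^2+\Big|\sum_j\tau_je^{\mathrm i\psi_j}\Big|^2.
$$

If $\sum_j\tau_j^2>2$, any two of the $\tau_j$ sum to more than one, so the three numbers are side lengths of a triangle. For any prescribed $\psi_2$, we can therefore choose $\psi_1,\psi_3$ to make the last term vanish. The trace is then negative and the determinant is positive. Both eigenvalues have negative real part. ∎

Together with Theorem 3.1(a), this also proves Theorem 4.2(a).

### C.2 Constructing the repelling quadratic

Take independent noise coordinates, with scale $\sigma\ge1$ in the first coordinate of every cell and scale one in the second. For Adam, the unscaled noise is a fair sign. For Muon, it has a smooth even density supported on $[-1,1]$ and positive on $(-1,1)$.

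We claim that $D$ acts on every cell as $\operatorname{diag}(D_1,D_2)$, and that $D_2/D_1$ takes every value in $[1,\infty)$ as $\sigma$ varies. For Adam this follows from Eq. (3).

For Muon, $\Phi$ is invariant under sign changes of rows and of columns, which forces $D$ to be diagonal. Invariance under permutations of rows and of pairs gives the two values $D_1,D_2$. They are continuous in $\sigma$ and equal at $\sigma=1$. It remains to show that their ratio is unbounded.

The entries of $\Xi$ are independent. Before scaling, each has a smooth even density $\pi$, supported on $[-1,1]$ and positive on $(-1,1)$. For $j=1,2$, let $\pi_j$ be the density of $\Xi_{1j}$, and put

$$
u_j(a)=\mathbb E\big[\operatorname{polar}(\Xi)_{1j}\mid\Xi_{1j}=a\big].
$$

This function is odd, nondecreasing, and bounded by one in absolute value. Differentiating the convolution gives $D_j=-\int u_j\pi_j'=\int\pi_j\,du_j$. In particular, $D_1\le2\|\pi\|_\infty/\sigma$.

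To bound $D_2$ below, use row exchangeability and $\operatorname{polar}(\Xi)^\top\Xi=(\Xi^\top\Xi)^{1/2}$:

$$
\mathbb E[\Xi_{12}u_2(\Xi_{12})]=\frac1{n_1}\mathbb E\big[(\Xi^\top\Xi)^{1/2}\big]_{22}\ge\frac1{n_1}\mathbb E\,s_{\min}(\Xi)\ge c_0>0.
$$

Here $c_0$ does not depend on $\sigma$, because multiplying columns by $\sigma\ge1$ cannot decrease the least singular value $s_{\min}$. Choose $a_0\in(0,1)$ with $\Pr(|\Xi_{12}|>a_0)\le c_0/2$. Then $u_2(a_0)\ge c_0/2$, so $D_2\ge c_0\min_{|a|\le a_0}\pi(a)>0$. This proves the claim.

Choose $\sigma$ so that $\vartheta(D)=\vartheta_D$. For each cell of pair $i$, apply Proposition 4.1 with $A_2=\operatorname{diag}(D_1,D_2)$ and $(\tau_1,\tau_3)=(\vartheta_i,\vartheta_H)$. Let $w^\star_c$ be a leading unit eigenvector of $A_1$, so that the cell's block of $P$ is a positive multiple of $A_1$. Let its block of $H$ be $A_3=I+\vartheta_HF(\psi_3)$, and set $f(w)=\frac12x^\top Hx$.

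Then $\vartheta(H)=\vartheta_H$, and every eigenvalue of $PDH$ has negative real part. Theorem 3.1(b) gives both PA conclusions of Theorem 4.2(b), with $c=\lambda_{\min}(H)\delta^2/4$.

### C.3 Global convergence of the base optimizers

It remains to show that $x_{t+1}=x_t-\eta_td_{t+1}$ converges on this quadratic. The argument is standard averaging, and the role of symmetric noise for Adam parallels Dereich et al. (2025). Constants may now also depend on the initial point. We write $f$ as a function of $x$.

**The iterates are bounded.** Put $G=Hx_t$. The noise is bounded, so Eq. (A.2) shows that Adam's $\hat m_{t+1,j}$ and $\sqrt{\hat v_{t+1,j}}$ are within a constant of $G_j$ and $|G_j|$. Muon's argument, once its weights are normalized to sum to one, is within a constant of $G$. In both cases $\langle G,d_{t+1}\rangle\ge\|G\|/2-C$. Thus $f$ decreases at every step taken outside a fixed ball. Steps are bounded, so $x_t$ and $z_t$ remain in deterministic compact sets.

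**The mean direction decreases $f$.** Let $\chi(x)=\langle Hx,\bar d(x)\rangle$. We show that $\chi(x)>0$ for $x\ne0$. For Muon, this holds because $\Phi$ is convex, $\nabla\Phi(0)=0$, and $\nabla^2\Phi(0)\succ0$.

For Adam, write $G=Hx$, fix a coordinate $j$, and condition on all samples except the one at lag $s$. That sample's term in the numerator contributes $a_s\mathbb E\,q(G_j+\nu_j)$ to $\bar d_j$, where

$$
q(g)=\frac g{\sqrt{b_sg^2+v'}+\epsilon}
$$

and $v'\ge0$ collects the other samples. The function $q$ is odd and strictly increasing. By symmetry of $\nu_j$, this expectation has the sign of $G_j$. So does $\bar d_j$, and hence $\chi(x)>0$.

**Averaging.** The function $h$ is uniformly continuous on compact sets, using $\epsilon>0$ for Adam. In particular, $\chi$ is continuous. Fix a lag $L$. Couple $z_t$ to a stationary state at the frozen parameter $x_{t-L}$ by sharing the last $L$ samples. The two states differ by $O(\beta^L)+o(1)$ as $t\to\infty$. Consequently,

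$$
\|\mathbb E_{t-L}d_{t+1}-\bar d(x_{t-L})\|\le\varepsilon_L+o(1),
$$

where the bound is deterministic and $\varepsilon_L\to0$ as $L\to\infty$.

Put $\xi_t=\langle Hx_{t-L},d_{t+1}-\mathbb E_{t-L}d_{t+1}\rangle$. Grouping indices modulo $L+1$ splits $\sum_t\eta_t\xi_t$ into martingales. They are bounded in mean square because $\sum_t\eta_t^2<\infty$, so the series converges almost surely. Expanding $f$ gives

$$
f(x_{t+1})-f(x_t)\le-\eta_t\big(\chi(x_t)-C\varepsilon_L-o(1)\big)-\eta_t\xi_t.
$$

Fix $a>0$. On the part of the compact region where $f\ge a$, the function $\chi$ has a positive minimum. For large $L$ and then large $t$, the right side is thus at most $-c\eta_t-\eta_t\xi_t$ whenever $f(x_t)\ge a$.

Since $\sum_t\eta_t=\infty$, the loss falls below $a$ infinitely often. Each later excursion exceeds $a$ by at most one step's increment plus the tail oscillation of $\sum_t\eta_t\xi_t$. Both tend to zero, so $\limsup_tf(x_t)\le a$ almost surely. Letting $a\downarrow0$ along a sequence gives $x_t\to0$ and completes the proof of Theorem 4.2. ∎
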